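\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ind}{\mathbb{I}}
\newcommand{\eps}{\varepsilon}
\newcommand{\kmin}{\underline{k}}
\newcommand{\kmax}{\overline{k}}
\newcommand{\cvloi}{\stackrel{d}{\rightarrow}}
\newcommand{\CQFD}{\mbox{}\nolinebreak\hfill\rule{2mm}{2mm}\medbreak\par}
\newcommand{\pf}[1]{\noindent{\bf #1} $-$ }
\newtheorem{Theo}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{Coro}{Corollary}
\newtheorem{Lem}{Lemma}

\begin{document}

\begin{center}
{\bf SIMULTANEOUS ASYMPTOTIC NORMALITY OF MOVING WINDOW ESTIMATORS OF THE CONDITIONAL TAIL INDEX}

\medskip
Claude. Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract} $-$ Gardes and Girard estimate the conditional tail index by a weighted sum of log-spacings in a moving window, and state a central limit theorem at a single point. We prove that these estimators are jointly close to Gaussian, with an explicit error bound, over $N$ overlapping windows of an arbitrary metric space. With $k$ log-spacings per window and bounded weights, any $\log N=o(k^{1/5})$ is allowed. The scale of the response need not be continuous in the covariate, and the bias need not be small. Confidence bands follow, with a critical value computed from ranks only. For Hill weights and a regular scale, a distribution-free approximation holds up to $\log N$ of order $k$, where the Gaussian one fails. We also show that the original pointwise statement requires an extra logarithmic factor, and give conditions under which this factor can be dropped.

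\section{Introduction}

When a heavy-tailed response $Y$ is observed together with a covariate $x$, its tail index is a function $\gamma(x)$. Many questions about this function involve all its values at once: whether it is constant, where it is largest, or which features of an estimated map are significant. Answering them requires the joint distribution of a large number of local estimators.

Gardes and Girard~\cite{GG} localize the estimators of~\cite{Hill,BDGS} to a ball of radius $h$ in a metric space. Their main result, Theorem~2 in~\cite{GG}, is a central limit theorem at one point. It assumes that the conditional quantiles are $\alpha$-H\"older in $x$, that a second order condition holds, and that $k^{1/2}h^\alpha\to0$, where $k$ is the number of log-spacings. Further pointwise limit theorems are given in~\cite{GS,dHZ,DSU}, and uniform consistency is studied in~\cite{GS,GGS}. Einmahl and He~\cite{EH} analyze the Hill estimator of one heterogeneous sample through the average distribution function, a device that we also use.

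Two recent works are closest to ours. Li and Peng~\cite{LP} build uniform bands from a kernel Hill estimator when the covariate is time. They allow serial dependence. They assume that $\gamma<1$, that $\gamma$ and the quantiles are twice continuously differentiable in time, that densities exist, and that tail probabilities are asymptotically equal within a window. Chen and Zhou~\cite{CZ} consider the $N$ marginal Hill estimators of $n$ i.i.d.\ vectors, with negligible biases. They obtain a Gumbel limit under weak dependence when $\log^5N=o(k)$, and a bootstrap approximation under general dependence when $\log^7N+\log^5n=o(k)$. Our observations are independent, so neither model is a special case of ours. As in~\cite{CZ,BCEV}, we first linearize and then apply the high-dimensional central limit theorem of~\cite{CCKK22}.

We keep the estimators and the general covariate space of~\cite{GG}, and strengthen its theorem in three ways. First, the normal approximation holds jointly over exponentially many windows, with an error bound that does not depend on the sample size or on how the windows overlap. Second, only the shape of the tail has to be stable within a window. Exceedance probabilities may differ arbitrarily between neighboring points, and no density is needed. Third, the estimators are centered at an explicit deterministic quantity. Under a von Mises condition, this removes both the second order condition and the constraint $k^{1/2}h^\alpha\to0$. For Hill weights we also go beyond the Gaussian range: simultaneous inference is possible when $k$ is only of order $\log N$.

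Section~\ref{defest} sets the notation and Section~\ref{secmain} states the results. The assumptions are compared with those of~\cite{GG} in Section~\ref{discuss}, where a correction to the original theorem is given. Section~\ref{illus} derives bands over a cube of $\R^p$, and Section~\ref{proofs} contains the proofs.

\section{Estimators and their centering}
\label{defest}

Let $x_1,\dots,x_n$ be nonrandom points of a metric space $(E,d)$. The responses $Y_1,\dots,Y_n$ are positive and independent, and $Y_j$ has a continuous survival function $\bar F(\cdot,x_j)$, regularly varying with index $-1/\gamma(x_j)<0$. Put $\Lambda_j=-\log\bar F(\cdot,x_j)$.

Let $T$ be a list of $N\ge1$ points of $E$. Each $t\in T$ comes with a radius $h_t$, a window $I_t=\{j: d(x_j,t)\le h_t\}$ of cardinality $m_t$, an integer $3\le k_t<m_t/4$, and real weights $w_1(t),\dots,w_{k_t}(t)$ with sum $k_t$. We set $w_i(t)=0$ for all other $i$. A point may be listed several times, with different radii, integers or weights. Denoting by $Z_1(t)>Z_2(t)>\cdots$ the ordered values of $\{Y_j,\ j\in I_t\}$, the estimator of~\cite{GG} is
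\[
\hat\gamma(t)=\frac1{k_t}\sum_{i=1}^{k_t} i\,w_i(t)\log\frac{Z_i(t)}{Z_{i+1}(t)}.
\]
The expected number of exceedances in the window and its inverse are
\[
R_t(y)=\sum_{j\in I_t}\bar F(y,x_j),\qquad u_t(r)=\inf\{y: R_t(y)\le r\},\quad 0<r<m_t.
\]
We define the bias term
\begin{equation}
\label{bias}
B(t)=\frac1{k_t}\sum_{i=1}^{k_t} i\,w_i(t)\left[\log\frac{u_t(i)}{u_t(i+1)}-\gamma(t)\log\frac{i+1}{i}\right]
\end{equation}
and the normalized error
\[
\Xi(t)=k_t^{1/2}\,\frac{\hat\gamma(t)-\gamma(t)-B(t)}{\gamma(t)}.
\]
Finally, let $g_t(y)=w_{\lceil R_t(y)\rceil}(t)$, and let $G=(G(t))_{t\in T}$ be a centered Gaussian vector with covariance
\[
\Gamma(s,t)=(k_sk_t)^{-1/2}\sum_{j\in I_s\cap I_t}\E\big(g_s(Y_j)g_t(Y_j)\big).
\]
Its variances depend only on the weights: by~(\ref{leb}) below,
\[
\Gamma(t,t)=\sigma^2(t):=\frac1{k_t}\sum_{i=1}^{k_t}w_i^2(t)\ge1.
\]

\section{Main results}
\label{secmain}

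The theorems of this section hold for every sample size. We write
\[
\kmin=\min_{t\in T}k_t,\quad \kmax=\max_{t\in T}k_t,\quad \bar w=\max_{i,t}|w_i(t)|,\quad \lambda=\log(N\kmax).
\]

\paragraph{Assumption on the conditional distribution.}
Let $y_t=u_t(4k_t)$ and, for $j\in I_t$ and $z\ge0$, let $H_{t,j}(z)=\Lambda_j(y_te^{\gamma(t)z})-\Lambda_j(y_t)$. A Pareto tail with index $\gamma(t)$ gives $H_{t,j}(z)=z$, whatever its scale.
\begin{itemize}
\item[{\bf (A)}] There are $\eps,\eta\in[0,1/4]$ such that, for all $t\in T$, $j\in I_t$ and $0\le z\le z'$,
\[
|H_{t,j}(z')-H_{t,j}(z)-(z'-z)|\le\eps(z'-z)+\eta(1+z).
\]
\end{itemize}
Here $\eps$ measures an error on the slope and $\eta$ an additive error. The probabilities $\bar F(y_t,x_j)$, $j\in I_t$, are not constrained.

\paragraph{Assumption on the weights.}
\begin{itemize}
\item[{\bf (B)}] For all $t\in T$, $\ \sum_{i=1}^{k_t}(i/k_t)^{1/5}|w_i(t)-w_{i+1}(t)|\le K$.
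\end{itemize}
For large $k_t$, this holds if $w_i(t)$ is proportional to $W(i/k_t)$, where $\int_0^1W=1$ and $\int_{(0,1]}s^{1/5}|dW(s)|<\infty$. All the examples of~\cite{GG} are covered: the Hill, Zipf and bias-corrected weights.

\paragraph{Assumption on the number of windows.}
\begin{itemize}
\item[{\bf (C)}] $\lambda^5\le\kmin$.
\end{itemize}

In Theorems~\ref{linear}--\ref{hill}, $C$ is a constant depending only on $K$. The first result represents all the estimators through the same independent variables. Let
\[
\zeta_j(t)=\int_0^{Y_j}g_t\,d\Lambda_j-g_t(Y_j),\qquad S(t)=k_t^{-1/2}\sum_{j\in I_t}\zeta_j(t).
\]

\begin{Theo}
\label{linear}
The $\zeta_j(t)$ are centered and $S$ has covariance $\Gamma$. Under {\bf (A)}, {\bf (B)} and {\bf (C)}, we have $|B(t)|\le C\gamma(t)(\eps+\eta)$ and, with probability at least $1-C/\kmax$,
\[
|\Xi(t)-S(t)|\le C\big(\lambda^{3/4}k_t^{-1/4}+\eps\lambda^{1/2}+\eta k_t^{1/2}\big)\quad\mbox{for all }t\in T.
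\]
\end{Theo}

The next theorem is the main result. Let ${\cal R}$ be the class of closed rectangles of $\R^N$, bounded or not, and put
\[
\Delta=\left(\frac{\bar w^2\lambda^5}{\kmin}\right)^{1/4}+\eps\lambda+\eta(\lambda\kmax)^{1/2}.
\]

\begin{Theo}
\label{joint}
Under {\bf (A)}, {\bf (B)} and {\bf (C)},
\[
\sup_{A\in{\cal R}}|\PP(\Xi\in A)-\PP(G\in A)|\le C\Delta.
\]
\end{Theo}

The slope error $\eps$ is not multiplied by a power of $k_t$, so the bias may be much larger than the standard deviation. At a single point, slightly less than $\Delta\to0$ is needed.

\begin{Coro}
\label{point}
Let $N=1$, and let {\bf (A)} and {\bf (B)} hold with $K$ fixed. If $k_t\to\infty$, $\eps^2\log k_t\to0$ and $\eta^2k_t\to0$, then $\Xi(t)/\sigma(t)\cvloi{\cal N}(0,1)$.
\end{Coro}

The matrix $\Gamma$ involves the unknown exceedance probabilities. The law of $G$ can nevertheless be recovered from ranks. Let $J_i(t)$ be the index such that $Y_{J_i(t)}=Z_i(t)$. Draw i.i.d.\ ${\cal N}(0,1)$ variables $\xi_1,\dots,\xi_n$, independent of the data, and set
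\[
G^*(t)=k_t^{-1/2}\sum_{i=1}^{k_t}w_i(t)\,\xi_{J_i(t)}.
\]
Let $\PP^*$ denote probability given the data. For $\beta\in(0,1)$, let $q^*$ be the $(1-\beta)$-quantile of $\max_t|G^*(t)|/\sigma(t)$ under $\PP^*$.

\begin{Theo}
\label{band}
Under {\bf (B)} and {\bf (C)}, with probability at least $1-C/\kmax$,
\begin{equation}
\label{boot}
\sup_{A\in{\cal R}}|\PP^*(G^*\in A)-\PP(G\in A)|\le C(\lambda^5/\kmin)^{1/4}.
\end{equation}
If {\bf (A)} also holds, then the probability that
\begin{equation}
\label{cover}
\left|\frac{\hat\gamma(t)}{\gamma(t)}-1\right|\le\frac{\sigma(t)\,q^*}{k_t^{1/2}}
\end{equation}
for all $t\in T$ differs from $1-\beta$ by at most $C\Delta+C\max_t(\lambda k_t)^{1/2}|B(t)|/\gamma(t)$.
\end{Theo}

Since $T$ may contain several tunings of the same point, the coverage is not reduced by any data-driven choice among them.

The last result concerns small values of $k_t$. It uses a regularity condition on the scale.
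\begin{itemize}
\item[{\bf (D)}] For all $t\in T$ and $j\in I_t$, $\ |\Lambda_j(y_t)-\log(m_t/4k_t)|\le\delta$.
\end{itemize}
Let $\Pi(t)$, $t\in T$, be the estimators computed on the same windows from $n$ i.i.d.\ standard Pareto responses. Their joint law depends only on the design and can be simulated.

\begin{Theo}
\label{hill}
Suppose that $k_t=k\ge\lambda$ and $w_1(t)=\dots=w_k(t)=1$ for all $t$. Under {\bf (A)} and {\bf (D)}, for all $a\le b$,
\begin{multline*}
\left|\PP\Big(a\le\frac{\hat\gamma(t)}{\gamma(t)}\le b,\ \forall t\in T\Big)-\PP\big(a\le\Pi(t)\le b,\ \forall t\in T\big)\right|\\
\le C\big((\delta+\eps+\eta)(\lambda k)^{1/2}+k^{-1}\big).
\end{multline*}
\end{Theo}

Calibration by a pivotal experiment is used in practice in~\cite{LP}, where the theory rests on a Gaussian approximation. Theorem~\ref{hill} justifies it also in a range where that approximation is false, see Section~\ref{number}.

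\section{Discussion on the assumptions}
\label{discuss}

\subsection{The von Mises case}

Suppose that each $\Lambda_j$ is absolutely continuous, with $|\gamma(t)\,y\Lambda_j'(y)-1|\le\eps$ for $y\ge y_t$ and $j\in I_t$. Then {\bf (A)} holds with $\eta=0$, and the only requirement of Theorem~\ref{joint} on the distribution is $\eps\lambda\to0$. For example, let $\bar F(y,x)=c(x)y^{-1/\gamma(x)}$ above the levels $y_t$, with $c$ arbitrary and $\gamma$ an $\alpha$-H\"older function bounded away from zero. It is then enough that $\lambda\max_th_t^\alpha\to0$.

\subsection{The framework of Gardes and Girard}

Here $t$ is fixed and omitted from the notation, $h\to0$, $k\to\infty$ and $m/k\to\infty$. Write $U(z,x)=\inf\{y:\bar F(y,x)\le1/z\}=z^{\gamma(x)}\ell(z,x)$. The second order condition of~\cite{GG} is the following.
\begin{itemize}
\item[{\bf (S)}] As $z\to\infty$, $\log(\ell(sz,t)/\ell(z,t))=b(z)\rho^{-1}(s^\rho-1)(1+o(1))$ uniformly in $s\ge1$. Here $\rho<0$, and $b$ is either zero, or of constant sign and regularly varying with index $\rho$.
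\end{itemize}
Two regularity conditions appear in~\cite{GG}, both for $x$ near $t$ and some $z_0$:
\begin{itemize}
\item[{\bf (R.1)}] $|\gamma(x)-\gamma(t)|+\sup_{z\ge z_0}|\ell(z,x)/\ell(z,t)-1|=O(d^\alpha(x,t))$,
\item[{\bf (R.2)}] $\sup_{z\ge z_0}|\log U(z,x)/\log U(z,t)-1|=O(d^\alpha(x,t))$.
\end{itemize}
Theorem~2 of~\cite{GG} assumes {\bf (R.2)}, and Lemma~1 there deduces {\bf (R.2)} from {\bf (R.1)}. Put
\[
\omega=h^\alpha\ \mbox{ under {\bf (R.1)}},\qquad \omega=h^\alpha\log(m/k)\ \mbox{ under {\bf (R.2)}}.
\]
At one point, {\bf (B)} can be weakened to a discrete counterpart of the conditions on the weights in~\cite{GG}:
\begin{itemize}
\item[{\bf (B$'$)}] $\bar w=o(k^{1/2})$ and $\sum_{i=1}^{k+1}|iw_i-(i-1)w_{i-1}|\log(4k/i)=O(k)$.
\end{itemize}
Let $b_n=b(m/k)$ and ${\cal AB}=k^{-1}\sum_{i=1}^kw_i(i/k)^{-\rho}$.

\begin{prop}
\label{GGprop}
Assume {\bf (S)}, {\bf (B$'$)}, and either {\bf (R.1)} or {\bf (R.2)}, with $\omega\to0$. For large $n$, {\bf (A)} holds with $\eps=O(|b_n|+\omega)$ and $\eta=O(\omega)$, and
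\[
B=b_n{\cal AB}+o(b_n)+O(\omega).
\]
If in addition $k^{1/2}b_n=O(1)$ and $k^{1/2}\omega\to0$, then
\begin{equation}
\label{GGclt}
k^{1/2}(\hat\gamma-\gamma-b_n{\cal AB})/(\gamma\sigma)\cvloi{\cal N}(0,1).
\end{equation}
\end{prop}

Under {\bf (R.1)}, this is the conclusion of~\cite{GG} with its condition $k^{1/2}h^\alpha\to0$. Under {\bf (R.2)} alone, the logarithm in $\omega$ cannot be removed.

\begin{prop}
\label{counter}
Let $E=[0,1]$, $x_j=j/n$, $t=0$, $h=n^{-1/4}$ and $k=\lfloor n^{1/2}(\log n)^{-a}\rfloor$ with $0<a\le2$, so that $k^{1/2}h\to0$. There is a model with $\gamma\equiv1$, satisfying {\bf (S)} with $b=0$ and {\bf (R.2)} with $\alpha=1$, in which~(\ref{GGclt}) fails for the Hill weights. If $a<2$, then $k^{1/2}(\hat\gamma-1)\to-\infty$ in probability along a subsequence.
\end{prop}

Theorem~2 of~\cite{GG} should therefore be read either with {\bf (R.1)}, or with $k^{1/2}h^\alpha\log(m/k)\to0$. Corollary~\ref{point} does apply to this example.

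\subsection{The number of windows}
\label{number}

Take $N$ disjoint windows, standard Pareto responses and Hill weights. The $\Xi(t)$ are then i.i.d.\ standardized Gamma variables. Let $\log^3N/k\to c\in(0,\infty)$, and define $x$ by $N\,\PP(G(t)>x)=1$. Cram\'er's expansion \cite[Chapter~VIII]{Petrov} gives
\[
N\,\PP(\Xi(t)>x)\sim\exp\big(x^3/(3k^{1/2})\big)\to\exp\big((8c)^{1/2}/3\big)>1.
\]
Thus $\PP(\max\Xi\le x)$ and $\PP(\max G\le x)$ have different limits, and the exponent $5$ in Theorem~\ref{joint} cannot be taken below $3$. We do not determine the best exponent. Theorem~\ref{hill} is not subject to this restriction.

\section{Illustration on a multidimensional design}
\label{illus}

Let $E=[0,1]^p$ with the supremum distance. Suppose that, for some $\rho<0$ and uniformly in $x$,
\[
\bar F(y,x)=c(x)\,y^{-1/\gamma(x)}\big(1+O(y^{\rho/\gamma(x)})\big),\qquad y\to\infty,
\]
where $\gamma$ is positive and $\alpha$-H\"older, and $c$ is bounded away from $0$ and $\infty$. The same $h$, $k$ and weights, satisfying {\bf (B)} with $K$ fixed, are used at every $t\in E$. We assume $\liminf_n\inf_tm_t/(nh^p)>0$. There are finitely many distinct windows, and $T$ contains one point for each of them.

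\begin{Coro}
\label{cube}
(i) If $\bar w^2\log^5n=o(k)$ and $(k\log n)^{1/2}\big(h^\alpha+(nh^p/k)^\rho\big)\to0$, then the probability that~(\ref{cover}) holds for all $t\in[0,1]^p$ tends to $1-\beta$.

\noindent(ii) Take Hill weights and suppose that $c$ is $\alpha$-H\"older. Let $a_n,a_n'$ satisfy $\PP(a_n\le\Pi(t)\le a_n',\ \forall t\in T)=1-\beta$. If $k\ge(p+2)\log n$ and $(k\log n)^{1/2}\big(h^\alpha\log n+(nh^p/k)^\rho\big)\to0$, then
\[
\PP\big(a_n\le\hat\gamma(t)/\gamma(t)\le a_n',\ \forall t\in[0,1]^p\big)\to1-\beta.
\]
\end{Coro}

Both bands extend to the boundary of the cube. In part~(i), the function $c$ may be discontinuous everywhere.

\section{Proofs}
\label{proofs}

The index $t$ is dropped when a single window is involved, and $C$ may change from line to line. Under {\bf (C)} we may assume that $\kmin$ exceeds any given constant: otherwise $\lambda$ and $\kmax$ are bounded, and the probability bounds are trivial. Note that $\lambda\ge1$.

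Put $R_j=R(Y_j)$ for $j\in I$. Since $R$ is continuous, $R(u(r))=r$, and $R_j\le r$ is equivalent to $Y_j\ge u(r)$. Hence $\sum_j\PP(R_j\le r)=r$, that is,
\begin{equation}
\label{leb}
\sum_{j\in I}\E f(R_j)=\int_0^mf(r)\,dr
\end{equation}
for nonnegative or integrable $f$. In particular, the $R_j$ are almost surely distinct. Their ordered values are $r_i=R(Z_i)$, with $r_1<r_2<\cdots$. We also use
\[
\tau(r)=1+\log(4k/r),\qquad \mu_l=w_l-w_{l+1},\qquad a_i=\frac{iw_i-(i-1)w_{i-1}}{k}.
\]
For any sequence $(f_i)$,
\begin{equation}
\label{abel}
\sum_{i=1}^{k+1}a_if_i=\frac1k\sum_{i=1}^kiw_i(f_i-f_{i+1}),\qquad\mbox{and so}\quad\sum_{i=1}^{k+1}a_i=0.
\end{equation}

\subsection{Preliminary results}

The first lemma shows that {\bf (A)} is inherited by the pooled distribution. This is why no regularity of the scale is needed.

\begin{Lem}
\label{pool}
Assume {\bf (A)}. Let $y_t\le y\le y'$, $r=R(y)$, $r'=R(y')$ and $j\in I$. Then
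\begin{align}
|\gamma^{-1}\log(y'/y)-\log(r/r')|&\le2\eps\log(r/r')+2\eta\,\tau(r),\label{pool1}\\
|\Lambda_j(y')-\Lambda_j(y)-\log(r/r')|&\le4(\eps+\eta)\,\tau(r').\label{pool2}
\end{align}
\end{Lem}

\pf{Proof}
Write $y=y_te^{\gamma z}$, $y'=y_te^{\gamma z'}$ and $\theta=\eps(z'-z)+\eta(1+z)$. The ratio $r'/r$ is a weighted mean of the ratios $\bar F(y',x_j)/\bar F(y,x_j)=\exp(H_j(z)-H_j(z'))$. Therefore
\[
|\log(r/r')-(z'-z)|\le\theta.
\]
Applied to the pair $(y_t,y)$, this bound gives $1+z\le\frac43\tau(r)$. It follows that $\theta\le\eps\log(r/r')+\eps\theta+\frac43\eta\tau(r)$, and so $\theta\le2\eps\log(r/r')+2\eta\tau(r)$. This proves~(\ref{pool1}). The left side of~(\ref{pool2}) is at most $2\theta$, and both $\log(r/r')$ and $\tau(r)$ are at most $\tau(r')$.\CQFD

\begin{Lem}
\label{weights}
Assume {\bf (B)} and let $V(r)=K(k/\max(r,1))^{1/5}\,\Ind\{r\le k\}$. Then
\[
|w_{\lceil r\rceil}|\le\sum_{l\ge r}|\mu_l|\le V(r),\qquad\sum_{l=1}^k|\mu_l|\,l^{1/4}\le Kk^{1/4},\qquad\sum_{i=1}^{k+1}|a_i|(k/i)^{3/4}\le21K.
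\]
In particular, $\sum_i|a_i|\tau(i)\le C$, and {\bf (B)} implies {\bf (B$'$)} as $k\to\infty$.
\end{Lem}

\pf{Proof}
The first two claims are immediate. Since $ka_i=w_i-(i-1)\mu_{i-1}$, the last sum is at most $k^{-1/4}\sum_{i\le k}(V(i)i^{-3/4}+|\mu_i|i^{1/4})\le20K+K$.\CQFD

Let $\nu(r)$ be the number of $j\in I$ with $R_j\le r$, and let $\bar\nu(r)=\nu(r)-r$.

\begin{Lem}
\label{event}
Under {\bf (C)}, there is an event $\Omega_t$ of probability at least $1-Ce^{-\lambda}$ on which
\begin{align}
&|\bar\nu(r')-\bar\nu(r)|\le C\big((\lambda|r'-r|)^{1/2}+\lambda\big)\quad\mbox{for all }r,r'\in[0,4k],\label{osc}\\
&\textstyle\sum_{j\in I}\log_+(\lambda/R_j)\le4\lambda,\label{top}\\
&r_i\le2k\quad\mbox{and}\quad|r_i-i|\le C\big((\lambda i)^{1/2}+\lambda\big)\quad\mbox{for all }i\le k+1.\label{quant}
\end{align}
\end{Lem}

\pf{Proof}
For integers $0\le r<r'\le4k$, $\nu(r')-\nu(r)$ is a sum of independent Bernoulli variables, with mean $r'-r$. Bernstein's inequality gives the bound in~(\ref{osc}) with probability at least $1-2e^{-3\lambda}$. There are at most $16k^2\le16e^{2\lambda}$ such pairs, and real endpoints follow from the monotonicity of $\nu$. Next, by independence and~(\ref{leb}),
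\[
\E\exp\Big(\frac12\sum_j\log_+(\lambda/R_j)\Big)\le\exp\int_0^\lambda\big((\lambda/r)^{1/2}-1\big)dr=e^\lambda,
\]
so~(\ref{top}) fails with probability at most $e^{-\lambda}$. Finally, (\ref{osc}) and {\bf (C)} give $\nu(2k)\ge k+1$, that is, $r_{k+1}\le2k$. Then $|r_i-i|=|\bar\nu(r_i)|\le C((\lambda r_i)^{1/2}+\lambda)$, which implies~(\ref{quant}).\CQFD

The following facts are Theorem~3.1, Proposition~3.1 (Nazarov's inequality) and Proposition~3.2 in the arXiv version of~\cite{CCKK23}. The first and third come from~\cite{CCKK22}. When $N=1$, we apply them after duplicating the coordinate.

\begin{Lem}
\label{cckk}
Let $G$ be a centered Gaussian vector in $\R^N$, $N\ge2$, whose variances are at least $1$.

\noindent(i) Let $X_1,\dots,X_{n'}$, $n'\ge2$, be independent centered vectors such that $S'={n'}^{-1/2}\sum_bX_b$ has the same covariance as $G$. Let $\Theta\ge1$, and suppose that $\E\exp(|X_b(t)|/\Theta)\le2$ and ${n'}^{-1}\sum_b\E X_b^4(t)\le c\,\Theta^2$ for all $b$ and $t$. Then
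\[
\sup_{A\in{\cal R}}|\PP(S'\in A)-\PP(G\in A)|\le C(c)\big(\Theta^2\log^5(Nn')/n'\big)^{1/4}.
\]
(ii) Moving each face of $A\in{\cal R}$ by at most $x$ changes $\PP(G\in A)$ by at most $Cx(\log N)^{1/2}$.

\noindent(iii) If $G'$ is centered Gaussian and its covariances are within $x$ of those of $G$, then $|\PP(G'\in A)-\PP(G\in A)|\le Cx^{1/2}\log N$ for all $A\in{\cal R}$.
\end{Lem}

The last lemma replaces (ii) outside the Gaussian range. Writing the density of a maximum as the marginal density times a monotone function is a known method for Gaussian vectors~\cite{CCK15}; see~\cite{CMU} for a version with copulas. We show that Hill estimators on overlapping sets have the required monotonicity.

\begin{Lem}
\label{anti}
For Hill weights and $k_t=k\ge\lambda$, the variables $\max_t\Pi(t)$ and $\min_t\Pi(t)$ have densities bounded by $C(\lambda k)^{1/2}$.
\end{Lem}

\pf{Proof}
Let $X_1,\dots,X_n$ be i.i.d.\ standard exponential, and let $X_{(i)}(t)$ be the $i$th largest in $I_t$. Then
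\begin{equation}
\label{Pi}
\Pi(t)=\frac1k\sum_{i=1}^kX_{(i)}(t)-X_{(k+1)}(t).
\end{equation}
Fix $t$, and let $J$ be the set of indices of the $k$ largest variables in $I_t$. Given $J$ and $(X_j)_{j\notin J}$, the excesses $X_j-X_{(k+1)}(t)$, $j\in J$, are i.i.d.\ standard exponential. Write them as $kx\theta_j$, with $x=\Pi(t)$ and $\sum_{j\in J}\theta_j=1$. Then $x$ has density $f(x)=k^kx^{k-1}e^{-kx}/(k-1)!$ and is independent of $(J,(X_j)_{j\notin J},\theta)$.

Keep this triple fixed and increase $x$ by $x'$. No $X_j$ decreases, and their total increase is $kx'$. In any window $I_s$, the sum of the $k$ largest values increases by at most $kx'$, and the $(k+1)$th largest does not decrease. Thus $\Pi(t)-\Pi(s)$ is nondecreasing in $x$, for every $s$. It follows that the probability, given $\Pi(t)=x$, that $t$ is the first maximizer in the list $T$ is nondecreasing in $x$.

Summing over $t$, the maximum has a density $f\pi$ with $\pi$ nondecreasing and $\pi\le N$. Monotonicity gives $\pi(x)\int_x^\infty f\le1$. In the same way, the minimum has a density $f\pi$ with $\pi$ nonincreasing, $\pi\le N$ and $\pi(x)\int_0^xf\le1$.

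By Stirling's formula, $f(x)\le2k^{1/2}\exp(-(k-1)(x-1-\log x))$. If $(k-1)(x-1-\log x)\ge\lambda$, then $f(x)\pi(x)\le Nf(x)\le2k^{1/2}$. Otherwise $x-1-\log x\le2\lambda/k\le2$, so that $e^{-3}\le x\le5$ and $|x-1|\le C(\lambda/k)^{1/2}$. In this case $|(\log f)'|\le C(\lambda k)^{1/2}$ within distance $e^{-4}(\lambda k)^{-1/2}$ of $x$. Both $\int_0^xf$ and $\int_x^\infty f$ are therefore at least $f(x)/(C(\lambda k)^{1/2})$, and the result follows.\CQFD

\subsection{Proofs of main results}

\pf{Proof of Theorem~\ref{linear}}
Since $g(y)=\sum_l\mu_l\Ind\{y\ge u(l)\}$,
\begin{equation}
\label{zeta}
\zeta_j=\sum_{l=1}^k\mu_l\big(\Lambda_j(Y_j)-\Lambda_j(u(l))-1\big)\Ind\{Y_j\ge u(l)\}.
\end{equation}
The variable $X=\Lambda_j(Y_j)$ is standard exponential, and $\{Y_j\ge y\}=\{X\ge\Lambda_j(y)\}$ almost surely. The variables $(X-v-1)\Ind\{X\ge v\}$, $v\ge0$, are centered, and the covariance of those at $v$ and $v'$ is $\PP(X\ge\max(v,v'))$. Hence $\E\zeta_j(t)=0$ and $\E(\zeta_j(s)\zeta_j(t))=\E(g_s(Y_j)g_t(Y_j))$, which is the classical hazard isometry~\cite{EJ}. So $S$ has covariance $\Gamma$.

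By~(\ref{abel}),
\begin{equation}
\label{Babel}
\hat\gamma=\sum_ia_i\log Z_i,\qquad B=\sum_ia_i\big(\log(u(i)/y_t)-\gamma\log(4k/i)\big).
\end{equation}
The bound on $B$ follows from~(\ref{pool1}), with $y=y_t$ and $y'=u(i)$, and from Lemma~\ref{weights}.

The approximation of $\Xi$ takes three steps, the first two on $\Omega_t$. By~(\ref{quant}), there is a constant $C_0\ge1$ such that $i/2\le r_i\le2i$ for $C_0\lambda\le i\le k+1$.

\smallskip
\noindent{\it Step 1: reduction to the $r_i$.} By~(\ref{Babel}),
\[
\frac{\hat\gamma-B}{\gamma}+\sum_ia_i\log r_i=\sum_ia_i\Big(\frac1\gamma\log\frac{Z_i}{u(i)}-\log\frac{i}{r_i}\Big).
\]
Both $Z_i$ and $u(i)$ are at least $y_t$. By~(\ref{pool1}), the term in parentheses is at most $2\eps|\log(r_i/i)|+2\eta\tau(i)$ in absolute value. For $i\ge C_0\lambda$, (\ref{quant}) gives $|\log(r_i/i)|\le C(\lambda/i)^{1/2}$. For $i<C_0\lambda$, (\ref{top}) and~(\ref{quant}) give $|\log(r_i/i)|\le C\lambda\le C\lambda^{7/4}i^{-3/4}$. In view of {\bf (C)}, both bounds are at most $C(\lambda/k)^{1/2}(k/i)^{3/4}$. Lemma~\ref{weights} yields
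\begin{equation}
\label{step1}
\Big|\frac{\hat\gamma-B}{\gamma}+\sum_ia_i\log r_i\Big|\le C\big(\eps(\lambda/k)^{1/2}+\eta\big).
\end{equation}

\noindent{\it Step 2: removal of the random thresholds.} Let
\[
M(r)=\sum_{j\in I}\big(\log(r/R_j)-1\big)\Ind\{R_j\le r\}=\int_0^r\bar\nu(s)\frac{ds}s-\bar\nu(r).
\]
Using~(\ref{abel}), $\sum_iw_i=k$ and $w_i=\sum_{l\ge i}\mu_l$, we get
\[
k\Big(-\sum_ia_i\log r_i-1\Big)=\sum_{i=1}^kw_i\Big(i\log\frac{r_{i+1}}{r_i}-1\Big)=\sum_{l=1}^k\mu_l\big(M(r_{l+1})+1\big).
\]
Let $l\ge C_0\lambda$. Then $|r_{l+1}-l|\le C(\lambda l)^{1/2}$, and $|\bar\nu(s)|/s\le C(\lambda/l)^{1/2}$ for $s$ between $l$ and $r_{l+1}$. Together with~(\ref{osc}), this gives the Bahadur--Kiefer type bound
\[
|M(r_{l+1})+1-M(l)|\le C(\lambda^{3/4}l^{1/4}+\lambda).
\]
The same bound holds for $l<C_0\lambda$. Indeed, $l$ and $r_{l+1}$ are then at most $C\lambda$, and for such $r$, (\ref{top}) and~(\ref{osc}) give $|M(r)|\le4\lambda+C\nu(r)\le C\lambda$. By Lemma~\ref{weights} and {\bf (C)},
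\begin{equation}
\label{step2}
\Big|k\Big(-\sum_ia_i\log r_i-1\Big)-\sum_l\mu_lM(l)\Big|\le C(\lambda^{3/4}k^{1/4}+\lambda k^{1/5})\le C\lambda^{3/4}k^{1/4}.
\end{equation}

\noindent{\it Step 3: from the pooled hazard to the individual ones.} Write $\sum_l\mu_lM(l)=\sum_j\psi_j$, where $\psi_j=\sum_l\mu_l(\log(l/R_j)-1)\Ind\{R_j\le l\}$. By~(\ref{leb}), $\E M(l)=0$, so $\sum_j(\psi_j-\zeta_j)$ is centered, although its terms need not be. We have $|\psi_j|\le(V\tau)(R_j)$. By~(\ref{zeta}) and~(\ref{pool2}),
\begin{equation}
\label{env}
|\psi_j-\zeta_j|\le4(\eps+\eta)(V\tau)(R_j),\qquad|\zeta_j|\le3(V\tau)(R_j).
\end{equation}
For integers $q\ge2$, (\ref{leb}) gives
\[
\sum_j\E(V\tau)^q(R_j)\le K^qk^{(q-2)/5}\int_0^k(k/r)^{2/5}\tau^q(r)\,dr\le q!\,C^q\,k\,k^{(q-2)/5}.
\]
Bernstein's inequality under moment conditions \cite[Theorem~2.10]{BLM} shows that, with probability at least $1-2e^{-\lambda}$,
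\begin{equation}
\label{step3}
\Big|\sum_j(\psi_j-\zeta_j)\Big|\le C(\eps+\eta)\big((\lambda k)^{1/2}+\lambda k^{1/5}\big)\le C(\eps+\eta)(\lambda k)^{1/2}.
\end{equation}
Combining (\ref{step1}), (\ref{step2}) and~(\ref{step3}) gives the bound at $t$. A union bound concludes, since $Ne^{-\lambda}=1/\kmax$.\CQFD

\pf{Proof of Theorem~\ref{joint}}
From~(\ref{env}) and~(\ref{leb}),
\begin{equation}
\label{fourth}
\sum_{j\in I_t}\E\zeta_j^4(t)\le81\int_0^{k_t}(V\tau)^4(r)\,dr\le Ck_t.
\end{equation}
We group the observations so that $n$ does not appear in the bound. Set $\zeta_j(t)=0$ for $j\notin I_t$. Let $p_j$ be the maximum of $\PP(Y_j\ge u_t(k_t))$ over the $t$ such that $j\in I_t$, and $p_j=0$ if there is none. Then $\sum_jp_j\le N\kmax$. Going through $j=1,\dots,n$, close a block each time its sum of $p_j$ reaches $1$. After adding empty blocks, we have $n'=N\kmax+1$ blocks $b$, each with $\sum_{j\in b}p_j\le2$. Put
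\[
X_b(t)=(n'/k_t)^{1/2}\sum_{j\in b}\zeta_j(t),\qquad\Theta=8\bar w(n'/\kmin)^{1/2},
\]
so that $S={n'}^{-1/2}\sum_bX_b$.

The variable $\zeta_j(t)$ vanishes unless $Y_j\ge u_t(k_t)$. Given this event, $|\zeta_j(t)|\le\bar w(1+X)$, where $X=\Lambda_j(Y_j)-\Lambda_j(u_t(k_t))$ is standard exponential. Hence
\[
\E\exp\big(|\zeta_j(t)|/(8\bar w)\big)\le1+p_j\big(\tfrac87e^{1/8}-1\big)\le e^{0.3p_j},
\]
and $\E\exp(|X_b(t)|/\Theta)\le e^{0.6}<2$. By the Cauchy--Schwarz inequality, $\E\zeta_j^2\le(p_j\E\zeta_j^4)^{1/2}$ and $(\sum_{j\in b}\E\zeta_j^2)^2\le2\sum_{j\in b}\E\zeta_j^4$. With~(\ref{fourth}), this gives
\[
\frac1{n'}\sum_b\E X_b^4(t)\le\frac{7n'}{k_t^2}\sum_j\E\zeta_j^4(t)\le C\Theta^2.
\]
Since $\log(2Nn')\le C\lambda$, Lemma~\ref{cckk}(i) yields
\[
\sup_{A\in{\cal R}}|\PP(S\in A)-\PP(G\in A)|\le C(\bar w^2\lambda^5/\kmin)^{1/4}.
\]
By Theorem~\ref{linear}, $\max_t|\Xi(t)-S(t)|\le C\Delta\lambda^{-1/2}$ outside an event of probability at most $C/\kmax\le C\Delta$. It remains to enlarge and shrink $A$ by this amount and to use Lemma~\ref{cckk}(ii).\CQFD

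\pf{Proof of Corollary~\ref{point}}
Here $\lambda=\log k$, so {\bf (C)} holds eventually and Theorem~\ref{linear} gives $\Xi-S\to0$ in probability. By~(\ref{fourth}) and $\sigma\ge1$, Lyapunov's theorem applies to $S/\sigma$.\CQFD

\pf{Proof of Theorem~\ref{band}}
Let $G^\circ(t)=k_t^{-1/2}\sum_{j\in I_t}g_t(Y_j)\xi_j$. The conditional covariance of $G^\circ(s)$ and $G^\circ(t)$ is a sum of independent terms, with total mean $\Gamma(s,t)$. By Lemma~\ref{weights} and~(\ref{leb}), these terms are bounded by $K^2\kmin^{-3/5}$, and their second moments add up to at most
\[
\frac1{k_sk_t}\Big(\sum_iw_i^4(s)\sum_iw_i^4(t)\Big)^{1/2}\le C/\kmin.
\]
By Bernstein's inequality, {\bf (C)} and a union bound, all $N^2$ conditional covariances are within $C(\lambda/\kmin)^{1/2}$ of $\Gamma$ with probability at least $1-2/\kmax$. Lemma~\ref{cckk}(iii) then gives~(\ref{boot}) with $G^\circ$ in place of $G^*$.

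The coefficient of $\xi_j$ in $k^{1/2}(G^*-G^\circ)$ is $\sum_l\mu_l(\Ind\{R_j\le r_l\}-\Ind\{R_j\le l\})$. For each $l$, the two indicators differ for exactly $|\bar\nu(l)|$ indices $j$. By Minkowski's inequality, on $\Omega_t$ the conditional standard deviation of $G^*(t)-G^\circ(t)$ is at most
\[
k^{-1/2}\sum_l|\mu_l||\bar\nu(l)|^{1/2}\le Ck^{-1/2}\big((\lambda k)^{1/4}+\lambda^{1/2}k^{1/5}\big)\le C(\lambda/k)^{1/4}.
\]
On $\bigcap_t\Omega_t$, we thus have $\max_t|G^*(t)-G^\circ(t)|\le C\lambda^{3/4}\kmin^{-1/4}$ with $\PP^*$-probability at least $1-2/\kmax$. Lemma~\ref{cckk}(ii) completes the proof of~(\ref{boot}).

The variable $\max_t|G(t)|/\sigma(t)$ has a continuous law. When~(\ref{boot}) holds, $q^*$ lies between its quantiles $q_-$ and $q_+$ of orders $1-\beta\mp C\Delta$, taken infinite if the order is outside $(0,1)$. With $q_\pm$ in place of $q^*$, the inequalities~(\ref{cover}) say that $\Xi$ belongs to the rectangle $\prod_t[-\sigma(t)q_\pm,\sigma(t)q_\pm]$, translated by $(-k_t^{1/2}B(t)/\gamma(t))_t$. Theorem~\ref{joint} and Lemma~\ref{cckk}(ii) give the result.\CQFD

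\pf{Proof of Theorem~\ref{hill}}
Define $\Pi$ by~(\ref{Pi}) with $X_j=\Lambda_j(Y_j)$. Fix $t$, and let $v=\log(m/4k)$ and $z_j=\gamma^{-1}\log(Y_j/y_t)$. For every $j\in I$,
\[
(1-\eps)(z_j)_+-\delta-\eta\le(X_j-v)_+\le(1+\eps)(z_j)_++\delta+\eta.
\]
This follows from {\bf (A)} and {\bf (D)} if $z_j\ge0$, and from $X_j\le v+\delta$ if $z_j<0$. The bounds are increasing in $(z_j)_+$, so they also hold between the ordered values.

The numbers of positive $z_j$ and of positive $X_j-v$ both have mean $4k$. By Chernoff's bound, each exceeds $k$ with probability at least $1-e^{-k}$. Moreover, $\E\exp(\frac12\sum_j(X_j-v)_+)\le e^{4k}$, so $\sum_j(X_j-v)_+\le10k$ with probability at least $1-e^{-k}$. On these three events, for $i\le k+1$,
\[
|\gamma^{-1}\log(Z_i/y_t)-(X_{(i)}-v)|\le2\big(\delta+\eta+\eps(X_{(i)}-v)\big),
\]
and consequently
\begin{equation}
\label{couple}
|\hat\gamma(t)/\gamma(t)-\Pi(t)|\le4(\delta+\eta+10\eps),\qquad\Pi(t)\le10.
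\end{equation}
This holds for all $t\in T$ with probability at least $1-3Ne^{-k}\ge1-3/k$. Lemma~\ref{anti} concludes.\CQFD

\pf{Proof of Proposition~\ref{GGprop}}
All estimates are uniform in $j\in I$. Let $Q(v)=\log U(e^v,t)$ and $Q_j(v)=\log U(e^v,x_j)$. For large $v$, the difference quotients of $Q$ lie in $[\gamma/2,2\gamma]$ by {\bf (S)}. Under either regularity condition, $Q_j(v)-Q(v)=O(h^\alpha v)$. Under {\bf (R.1)}, more precisely, $Q_j(v)-Q(v)=(\gamma(x_j)-\gamma)v+O(h^\alpha)$. If $v=\Lambda_j(y)$, then $Q_j(v)\le\log y\le Q_j(v+)$. As $Q$ is continuous, both estimates remain true with $\log y$ in place of $Q_j(v)$.

Let $v_0=\log(m/4k)$ and $v_j=\Lambda_j(y_t)$. The mean of the $e^{-v_j}$ is $e^{-v_0}$, so $\min_jv_j\le v_0\le\max_jv_j$. Hence $\min_jQ_j(v_0)\le\log y_t\le\max_jQ_j(v_0+)$, and $\log y_t=Q(v_0)+O(h^\alpha v_0)$. For a large constant $c$, $\log y_t$ then lies strictly between $Q_j(v_0(1-ch^\alpha))$ and $Q_j(v_0(1+ch^\alpha))$. This proves $v_j=v_0(1+O(h^\alpha))$. Next, with $b_0=b(e^{v_0})=4^{-\rho}b_n(1+o(1))$,
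\[
b(e^{v_j})=b_0(1+o(1))+O(h^\alpha).
\]
Indeed, if $h^\alpha\le v_0^{-2}$, then $v_j-v_0\to0$ and regular variation applies. Otherwise both $b(e^{v_j})$ and $b_0$ are $O(e^{\rho v_0/3})=O(v_0^{-2})=O(h^\alpha)$. Regular variation also gives $\sup_{v\ge v_j}|b(e^v)|=O(|b_n|+h^\alpha)$.

For $0\le z\le z'$, write $H=H_j(z)$ and $H'=H_j(z')$. The above estimates and {\bf (S)} give
\begin{equation}
\label{incr}
\gamma(z'-z)=\gamma(H'-H)+b(e^{v_j+H})\frac{e^{\rho(H'-H)}-1}{\rho}(1+o(1))+O(\omega)(1+H').
\end{equation}
The middle term is $O(|b_n|+\omega)(H'-H)$. Taking $z=0$ shows that $H'\le2z'+1$ for large $n$, and {\bf (A)} follows with the announced $\eps$ and $\eta$.

Let $\phi(x)=\gamma x+b_0(e^{\rho x}-1)/\rho$. By~(\ref{incr}) with first argument $0$, there is $\kappa=o(|b_n|)+O(\omega)$ such that
\begin{equation}
\label{sand}
|\gamma z-\phi(H_j(z))|\le\kappa(1+H_j(z)),\qquad z\ge0.
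\end{equation}
For large $n$, both functions $\phi(x)\pm\kappa(1+x)$ increase on $[0,\infty)$. The number $\log(4k/R(y_te^{\gamma z}))$ lies between $\min_jH_j(z)$ and $\max_jH_j(z)$, so it may replace $H_j(z)$ in~(\ref{sand}). Thus $|\log(u(i)/y_t)-\phi(\log(4k/i))|\le\kappa\tau(i)$. By~(\ref{Babel}) and {\bf (B$'$)},
\[
B=\frac{b_0}\rho\sum_ia_i(i/4k)^{-\rho}+O(\kappa).
\]
By~(\ref{abel}), the bounded quantity $\rho^{-1}\sum_ia_i(i/k)^{-\rho}$ equals
\[
\frac1k\sum_iw_i(i/k)^{-\rho}\big(1+O(1/i)\big)={\cal AB}+O(\bar w/k).
\]
The expansion of $B$ follows.

To prove~(\ref{GGclt}), condition on the set of $j\in I$ with $Y_j>y_t$, whose cardinality is $4k(1+o_{\rm P}(1))$. For these $j$, the variables $X_j=\Lambda_j(Y_j)-v_j$ are i.i.d.\ standard exponential. By monotonicity, (\ref{sand}) passes to the decreasingly ordered values:
\[
|\log(Z_i/y_t)-\phi(X_{(i)})|\le\kappa(1+X_{(i)}),\qquad i\le k+1.
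\]
When the cardinality is in $[2k,5k]$, the conditional mean of $X_{(i)}$ is at most $C\tau(i)$. Therefore
\[
\hat\gamma=\gamma\sum_ia_iX_{(i)}+\frac{b_0}\rho\sum_ia_ie^{\rho X_{(i)}}+O_{\rm P}(\kappa).
\]
By the Glivenko--Cantelli theorem, $\max_{i\le k+1}|e^{-X_{(i)}}-i/4k|\to0$ in probability, so the second term is $b_n{\cal AB}+o_{\rm P}(b_n)$. By R\'enyi's representation, the first is $\gamma k^{-1}\sum_iw_iF_i$, with $F_i$ i.i.d.\ standard exponential. Since $\bar w=o(k^{1/2})$ and $k^{1/2}\kappa\to0$, Lindeberg's theorem gives~(\ref{GGclt}).\CQFD

\pf{Proof of Proposition~\ref{counter}}
Let $\chi(v)=\sum_{l\ge1}2^l\min((v-2^l)_+,1)$. Then $\chi(v)\le2v$, and $0\le\chi'(v)\le v$ almost everywhere. For $v\ge0$, set $\bar F(e^v,0)=e^{-v}$ and
\[
-\log\bar F(e^v,x)=v+x\,\chi\big(\min(v,x^{-1/2})\big),\qquad0<x\le1.
\]
Each tail is eventually Pareto with index $1$, and {\bf (S)} holds at $0$ with $b=0$. The right side lies in $[v,(1+2x)v]$, which gives {\bf (R.2)} with $\alpha=1$. Its derivative lies in $[1,1+x^{1/2}]$, so {\bf (A)} holds with $\eps=h^{1/2}$ and $\eta=0$. By Corollary~\ref{point}, $k^{1/2}(\hat\gamma-1-B)\cvloi{\cal N}(0,1)$.

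Let $\Lambda(v)=\log(m/R(e^v))$, so that $\Lambda(\log u(i))=\log(m/i)$. Since $\Lambda'\ge1$, every bracket in~(\ref{bias}) is nonpositive. Uniformly in $0\le v\le\log n$, we have $\Lambda(v)=v+O(h\log n)$ and
\[
\Lambda'(v)=1+\chi'(v)\frac{\sum_{j\in I}x_je^{-x_j\chi(v)}}{\sum_{j\in I}e^{-x_j\chi(v)}}=1+\chi'(v)\,\frac h2\,(1+o(1)).
\]
The sequence $\log(m/k)\sim\frac14\log n$ has increments tending to zero. So there is a subsequence $(n_l)$ along which $\log(m/k)-2^l\to0$. For $k/2\le i\le3k/4$ and $l$ large, the interval $[\log u(i+1),\log u(i)]$ is then contained in $(2^l,2^l+1)$, where $\chi'=2^l$. The corresponding bracket in~(\ref{bias}) equals $-(1+o(1))h2^{l-1}/i$. Hence $B\le-h\log(m/k)/9$ for $l$ large, and
\[
k^{1/2}B\le-(\log n)^{1-a/2}/40.
\]
Both assertions follow.\CQFD

\pf{Proof of Corollary~\ref{cube}}
In each coordinate, the set of design points within $h$ of $t$ takes at most $4n+1$ values. Thus $N\le(4n+1)^p$, and $\lambda\le(p+2)\log n$ for large $n$. In both parts, $h^\alpha\log n\to0$ and $nh^p/k\to\infty$. Therefore, uniformly in $t$, we have $y_t\to\infty$, $\log y_t=O(\log n)$, and $y_t^{-1/\gamma(x_j)}\sim y_t^{-1/\gamma(t)}\asymp k/m_t$ for $j\in I_t$. It follows that
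\[
H_{t,j}(z)=z\,\gamma(t)/\gamma(x_j)+O\big((nh^p/k)^\rho\big)
\]
uniformly in $z\ge0$. So {\bf (A)} holds with $\eps=O(h^\alpha)$ and $\eta=O((nh^p/k)^\rho)$. In part~(ii), {\bf (D)} holds with $\delta=O(h^\alpha\log n+(nh^p/k)^\rho)$. Theorem~\ref{band}, with the bound on $B$ from Theorem~\ref{linear}, and Theorem~\ref{hill} now give the two claims with $T$ in place of $[0,1]^p$.

Any $t'\in[0,1]^p$ has the same nonempty window as some $t\in T$. Then $\hat\gamma(t')=\hat\gamma(t)$ and $d(t,t')\le2h$, so $\gamma(t')/\gamma(t)=1+O(h^\alpha)$. Moreover, $\max_T|\hat\gamma/\gamma|=O_{\rm P}(1)$, by Theorem~\ref{joint} in part~(i) and by~(\ref{couple}) in part~(ii). Passing from $T$ to $[0,1]^p$ therefore changes the supremum and infimum of $\hat\gamma/\gamma$ by $O_{\rm P}(h^\alpha)=o_{\rm P}((\lambda k)^{-1/2})$. This does not affect the limits, by Lemma~\ref{cckk}(ii) applied at $q_\pm$ in part~(i), and by Lemma~\ref{anti} in part~(ii).\CQFD

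\end{document}
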